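# Posterior Inconsistency and Consistent Dimension Selection for Bayesian Envelope Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency of an envelope model depends on its dimension $u$. Bayesian analyses average over $u$ with BIC weights, which stand in for posterior probabilities that are hard to compute. We show that, under the standard conjugate prior, the exact posterior of $u$ can be inconsistent and far from these weights. With $r$ responses, $p$ predictors and $n$ observations, it leaves the true dimension once $r\log r$ exceeds $(p/2)\log n$, and well above this threshold it retains about half of the response space or more. This follows from a lower bound on Bayes factors that holds for every data set. The threshold is sharp, and tuning the hyperparameters does not restore consistency. For fixed $r$, we find the exact order of the Bayes factors for a family of priors that includes the existing proposals, and we characterize the members that are consistent at every parameter. Finally, we propose a covariance prior shared by all dimensions. Under an eigenvalue gap, its posterior is consistent for $r^2=o(n\log n)$ with a uniform prior on $u$, and for $r=o(n)$ with a geometric one. BIC itself can fail as soon as $r/\log n\to\infty$.

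## 1 Introduction

The response envelope model of Cook et al. (2010) confines a regression with $r$ responses and $p$ predictors to a $u$-dimensional subspace that contains the coefficients and reduces the error covariance. Variation outside this subspace is dropped, so the gain in efficiency depends on choosing $u$ correctly.

Bayesian versions were developed by Khare et al. (2017), who placed priors on eigenvectors and eigenvalues, and by Chakraborty and Su (2024), who placed independent inverse-Wishart priors on the two covariance blocks; see also Franks (2020). The second specification is conditionally conjugate, and Kim et al. (2026) exploited this to obtain a fast Laplace variational algorithm. They run it at each candidate dimension in order to estimate the posterior of $u$ and average over it. The marginal likelihoods are replaced by their BIC approximations (Kass and Raftery, 1995).

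For fixed $r$, BIC selects the envelope dimension consistently (Zhang and Mai, 2018), and BIC-weighted estimators have been studied by Eck and Cook (2017). However, these results do not concern the posterior that BIC is meant to approximate. The usual justification of that approximation, like that of the evidence lower bound (Zhang and Yang, 2024), assumes a nonsingular Fisher information, which overfitted envelope models need not have. To our knowledge, consistency of the exact posterior of $u$ has not been settled for any envelope prior.

In this paper, we show that the conjugate prior is biased toward large dimensions. Its eigenvalues repel one another within each covariance block but not across blocks, and the largest number of repulsion factors is removed at $u=r/2$. A polynomial interpolation identity turns this observation into a finite-sample bound on Bayes factors. As $r\to\infty$, for regularly spaced spectra, we obtain the limit
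$$
\frac ur\longrightarrow\frac{(1-\tau)_+}{2},\qquad \tau=\lim\frac{p\log n}{2r\log r},
$$
in posterior probability, whatever the fixed true dimension.

To remove the bias, we draw the whole covariance matrix from one inverse-Wishart distribution and let the envelope be spanned by $u$ of its eigenvectors. We prove that this prior is consistent with polynomially many responses, a range in which both the conjugate prior and BIC can fail.

Several ingredients have precedents. Our fixed-dimensional analysis follows the principle of singular learning theory that prior volume determines the marginal likelihood (Watanabe, 2009; Drton and Plummer, 2017). Yang and Berger (1994) and Berger et al. (2020) criticized inverse-Wishart repulsion in covariance estimation and modified its exponent. Lockhart (2019) discussed how priors on many parameters can dominate Bayes factors. Our repair is a compatible prior in the spirit of Dawid and Lauritzen (2001), and Zhang et al. (2023) select eigenvectors for frequentist envelope estimation.

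Section 2 reviews the model and its priors. Section 3 treats fixed $r$, and Section 4 treats the conjugate prior for growing $r$. Section 5 presents the shared prior, Section 6 evaluates the finite-sample bound, and Section 7 concludes. All proofs are in the Supplementary Material.

## 2 Review of Bayesian response envelope model

This section fixes the model and rewrites the marginal likelihood in spectral coordinates. We observe
$$
Y_i=\mu+\beta X_i+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}\mathcal N_r(0,\Sigma),\qquad i=1,\dots,n,
$$
with nonrandom $X_i\in\mathbb R^p$. The envelope model of dimension $u\in\{0,\dots,r\}$ is
$$
\beta=\boldsymbol\Gamma\eta,\qquad \Sigma=\boldsymbol\Gamma\Omega\boldsymbol\Gamma^\top+\boldsymbol\Gamma_0\Omega_0\boldsymbol\Gamma_0^\top, \tag{1}
$$
where $(\boldsymbol\Gamma,\boldsymbol\Gamma_0)$ is orthogonal and $\mathcal S=\operatorname{span}(\boldsymbol\Gamma)$ has dimension $u$. True values carry an asterisk, and $u^*$ is the smallest dimension for which (1) holds.

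**The conjugate prior.** We use this name for the following specification.

1. The intercept $\mu$ has a flat prior.
2. $\Omega\sim\mathcal{IW}_u(\psi I,u)$ and $\Omega_0\sim\mathcal{IW}_{r-u}(\psi I,r-u)$ independently.
3. $\eta\mid\Omega\sim\mathcal{MN}_{u,p}(0,\Omega,M^{-1})$.
4. Independently, $\mathcal S$ is uniform on the Grassmann manifold.

In its *Euclidean version*, $\mathcal S$ is instead the column span of $(I_u,A^\top)^\top$, where $A$ has independent $\mathcal N(0,\sigma_A^2)$ entries. The simulations of Kim et al. (2026) use this version with $\psi=10^{-6}$, $M=10^{-6}I_p$ and $\sigma_A=10^6$.

**The posterior of the dimension.** Let $\mathbb X_c$ and $\mathbb Y_c$ be the centered data matrices, and set
$$
N=n-1,\quad S_X=\mathbb X_c^\top\mathbb X_c,\quad T=\mathbb Y_c^\top\mathbb Y_c,\quad B=\mathbb Y_c^\top\mathbb X_cS_X^{-1/2},\quad W=T-BB^\top .
$$
Then $B\sim\mathcal{MN}(\beta S_X^{1/2},\Sigma,I_p)$ is independent of the Wishart matrix $W\sim\mathcal W_r(N-p,\Sigma)$. Write $K=\Sigma^{-1}$. After integrating out $\mu$, the likelihood is proportional to
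$$
L(\beta,K)=|K|^{N/2}\exp\Big\{-\tfrac12\operatorname{tr}K\big[W+(B-\beta S_X^{1/2})(B-\beta S_X^{1/2})^\top\big]\Big\}.
$$
Let $m_u$ be its integral under the prior $\Pi_u$ of model $u$. Then $\Pi(u\mid\mathbb Y)\propto\pi_um_u$, where the prior probabilities $\pi_u$ are uniform unless stated otherwise. The posterior is *consistent* if $\Pi(u^*\mid\mathbb Y)\to1$ in probability. BIC replaces $m_u$ by $n^{-up/2}$ times the maximized likelihood.

**Spectral coordinates.** Write
$$
K=\sum_{i=1}^r x_io_io_i^\top,\qquad \beta=\sum_{i=1}^u o_i\xi_i^\top,
$$
where $O=(o_1,\dots,o_r)$ is orthogonal and the labels within each block are in random order. Under the conjugate prior, $O$ is Haar distributed, $\xi_i\mid x\sim\mathcal N_p(0,x_i^{-1}M^{-1})$, and $x$ has density $f_u(x)=\ell_u(x_{1:u})\,\ell_{r-u}(x_{u+1:r})$. Here
$$
\ell_d(x)=\frac{\Delta(x)}{z_1\cdots z_d}\prod_{i=1}^dx_i^{-1/2}e^{-\psi x_i/2},\qquad z_d=\Big(\frac2\psi\Big)^{d-1/2}\frac{d\,\Gamma(d/2)^2}{\sqrt\pi}, \tag{2}
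$$
is the Wishart eigenvalue density (Muirhead, 1982), and $\Delta(x)=\prod_{i<j}|x_i-x_j|$.

Put $H=I_p+S_X^{1/2}M^{-1}S_X^{1/2}$ and $\rho=|H|$. Integrating out the $\xi_i$ gives
$$
m_u=\int L(0,K)\prod_{i\le u}w_i\;f_u(x)\,dx\,dO, \tag{3}
$$
where
$$
w_i=\rho^{-1/2}\exp\big\{\tfrac12x_i\,o_i^\top B(I-H^{-1})B^\top o_i\big\}\ \ge\ \rho^{-1/2}.
$$

All asymptotic statements are made under the following condition.

**Assumption 1.** The quantities $p\ge1$, $\psi>0$, $M\succ0$ and $\sigma_A>0$ are fixed, and the eigenvalues of $S_X/n$ are bounded away from zero and infinity.

Assumption 1 gives $\rho\asymp n^p$, so the factor $\rho^{-1/2}$ in $w_i$ is the BIC penalty. What BIC omits is the dependence of $f_u$ on $u$.

## 3 Posterior of the envelope dimension for fixed $r$

We first treat a family of priors indexed by the strength of eigenvalue repulsion.

**Assumption 2.** There are $\alpha_1,\gamma,\alpha_0\ge0$ such that each $\Pi_u$ is proper and has density
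$$
\phi_u(O,x,\xi)\;\Delta(x_{1:u})^{\alpha_1}\,\Delta(x_{u+1:r})^{\alpha_0}\prod_{i\le u<j}|x_i-x_j|^{\gamma}
$$
with respect to $dO\,dx\,d\xi$, where $\phi_u$ is bounded away from zero and infinity on compact sets.

The conjugate prior has $(\alpha_1,\gamma,\alpha_0)=(1,0,1)$. Independent inverse-gamma eigenvalues, ordered within blocks as in Khare et al. (2017), give $(0,0,0)$.

Let $E_1,E_2,\dots$ be the eigenspaces of $\Sigma^*$. Let $a_j\le p$ be the rank of the projection of $\beta^*$ onto $E_j$, and put $b_j=\dim E_j-a_j$. Then $u^*=\sum_ja_j$, and the nonzero $b_j$ are the eigenvalue multiplicities of $\Omega_0^*$. Define
$$
e_j(k)=k\Big\{p-a_j+(\alpha_1-\gamma)\Big(a_j+\frac{k-1}2\Big)+(\gamma-\alpha_0)\Big(b_j-\frac{k+1}2\Big)\Big\}.
$$
Let $e(k)$ be the minimum of $\sum_je_j(k_j)$ over integers $0\le k_j\le b_j$ with sum $k$.

**Theorem 1.** *Fix $r$ and $(\beta^*,\Sigma^*)$, and let Assumption 2 hold. Then $m_u/m_{u^*}=O_P(e^{-cn})$ for $u<u^*$ and some $c>0$, and*
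$$
\log\frac{m_{u^*+k}}{m_{u^*}}=-\frac{e(k)}2\log n+O_P(1),\qquad 0\le k\le r-u^*.
$$
*For the Euclidean version of the conjugate prior, the same conclusions hold at $(Q\beta^*,Q\Sigma^*Q^\top)$ for almost every orthogonal $Q$.*

**Corollary 2.** *In the setting of Theorem 1, the following hold.*

*(a) The conjugate prior is consistent if and only if every eigenvalue of $\Omega_0^*$ has multiplicity at most $p$. In general, its posterior concentrates on the dimensions $u^*+\sum_jk_j$, where $k_j$ is an integer nearest to $(b_j-p)_+/2$.*

*(b) A prior with $\alpha_1=\gamma=\alpha_0$ is consistent if and only if no eigenspace has $a_j=p$ and $b_j\ge1$.*

*(c) Consistency holds for every $r$ and every true parameter if and only if $\alpha_1>\gamma\ge\alpha_0$.*

The proofs are in Section S1. By (c), an inverse-Wishart prior on $\Omega$ combined with independent inverse-gamma eigenvalues for $\Omega_0$ is consistent everywhere.

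BIC uses the exponent $kp$ in place of $e(k)$. For the conjugate prior, the two agree when $\Omega_0^*$ has distinct eigenvalues, but otherwise even their signs can differ. If $r=20$, $p=7$, $u^*=2$ and $\Omega_0^*=\sigma^2I$, the posterior concentrates on $\{7,8\}$. The ratio $m_7/m_2$ is then of order $n^{15}$, whereas its BIC approximation is of order $n^{-17.5}$.

## 4 Inconsistency of the conjugate prior for growing $r$

The failures in Section 3 require tied eigenvalues. This section shows that no ties are needed when $r$ grows, even slowly.

### 4.1 A finite-sample bound

Let
$$
s=\frac{\psi+\lambda_{\min}(T)}{n+2r}.
$$

**Theorem 3.** *Under the conjugate prior, for every $r\ge2$, every data set with $S_X\succ0$, and every $0\le u\le(r-1)/2$,*
$$
\frac{m_{u+1}}{m_u}\ \ge\ \frac{1}{2(u+1)\sqrt\rho}\left(\frac{2(r-1)s}{e\,\psi}\right)^{r-2u-1}. \tag{4}
$$

The proof is in Section S2. The responses enter (4) only through $\lambda_{\min}(T)$, so the bound applies however well a small envelope fits. Under the model, $s$ is bounded away from zero with probability tending to one if $r\le n/2$ and $\lambda_{\min}(\Sigma^*)$ is bounded below.

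### 4.2 The phase transition

To show that (4) identifies the correct threshold, we use the following condition.

**Assumption 3.** The quantities $u^*$, $\eta^*$ and $\Omega^*$ are fixed, and $r=o(n)$. The eigenvalues of $\Omega_0^*$ lie in a fixed compact subset of $(0,\infty)$ that contains no eigenvalue of $\Omega^*$.

Assumption 3 separates the material and immaterial variances. It allows ties within either block.

**Theorem 4.** *Consider the conjugate prior. Let $r\to\infty$ and $p\log n/(2r\log r)\to\tau\in[0,\infty]$, and fix $\epsilon>0$.*

*(a) If $\tau<1$, then for every sequence of data sets with $\liminf s>0$,*
$$
\Pi\Big(\frac ur\le\frac{1-\tau}2-\epsilon\ \Big|\ \mathbb Y\Big)\to0 .
$$
*This remains true when $\pi_u\propto e^{-ru}$.*

*(b) Suppose that Assumption 3 holds, $r\le n^{1/5}$, and consecutive eigenvalues of $K^*$ are at least $c_0/r$ apart for a fixed $c_0>0$. If $\tau>1$, the posterior is consistent. If $\tau\le1$, then*
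$$
\Pi\Big(\Big|\frac ur-\frac{1-\tau}2\Big|>\epsilon\ \Big|\ \mathbb Y\Big)\xrightarrow{P}0 .
$$

The Euclidean version depends on the coordinate axes. For generic axes it has the same threshold.

**Corollary 5.** *Apply the Euclidean version to the responses $QY_i$, where $Q$ is an independent Haar orthogonal matrix. In the setting of Theorem 4(a), $\Pi(u\le u_0\mid\mathbb Y)\xrightarrow{P}0$ for every fixed $u_0$, and $\Pi(u\le r/7\mid\mathbb Y)\xrightarrow{P}0$ if $\tau=0$. In the setting of Theorem 4(b) with $\tau>1$, the posterior is consistent.*

The proofs are in Section S3.

**Remark 1.** The excess dimensions affect inference for $\beta$. Given $(u,\mathcal S,\Omega)$, its total posterior variance is $\operatorname{tr}(\Omega)\operatorname{tr}\{(S_X+M)^{-1}\}$. By (S2), the posterior mean of $\operatorname{tr}\Omega$ given $(u,\mathcal S)$ is at least the sum of the $u$ smallest eigenvalues of $W/n$. Suppose that $\tau=0$ and Assumption 3 holds with $\Omega_0^*=\sigma^2I$. By Theorem 4(a), exact model averaging then retains a fraction at least $1/2-o_P(1)$ of the posterior variance of the unreduced model, however large $\sigma^2$ is.

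### 4.3 Tuned hyperparameters

The bound (4) uses a fixed scale $\psi$, so one might hope to remove the problem by rescaling. For $h=(h_1,h_2)$ in a compact set $\mathcal H\subset[0,\infty)\times(0,\infty)$, give a block of size $d$ the prior $\mathcal{IW}_d(h_2d\,I,(1+h_1)d)$. Its precision eigenvalues then have a limiting distribution $F_h$, a scaled Marchenko–Pastur law. Let $m_u(h',h)$ be the marginal likelihood when $\Omega$ uses $h'$, $\Omega_0$ uses $h$, and $\mathcal S$ is uniform.

**Assumption 4.** We have $r/\log n\to\infty$ and $r=o(n)$. The eigenvalues of $W/n$ and $T/n$ are bounded away from zero and infinity. The empirical spectral distribution of $nT^{-1}$ converges weakly to a law $F\notin\{F_h:h\in\mathcal H\}$.

Assumption 4 concerns only the sequence of data sets. Its last condition excludes a two-parameter family of spectra.

**Theorem 6.** *Under Assumption 4, there is $c>0$ such that, for all large $n$,*
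$$
m_{\lfloor r/2\rfloor}(h',h)\ \ge\ e^{cr^2}\,m_u(h'',h)
$$
*for all $u\le cr/\log n$ and all $h,h',h''\in\mathcal H$ with $\|h'-h\|\le c$. Hence $\Pi(u\le cr/\log n\mid\mathbb Y)\to0$ if the two hyperparameters are chosen to maximize the marginal likelihood at each $u$. The same holds if they are drawn, in common or independently, from any fixed distribution on $\mathcal H$.*

The proof is in Section S4.

## 5 Theoretical justification of a shared covariance prior

Every covariance matrix has reducing subspaces of every dimension, so its prior need not depend on $u$. We define the *shared prior* as follows.

1. Draw $\Sigma\sim\mathcal{IW}_r(\psi I,r)$.
2. Choose $u$ of its eigenvectors uniformly at random to span $\mathcal S$.
3. Use the priors of Section 2 for $\mu$ and $\eta$.

Its marginal likelihood $m_u^{\rm sh}$ is (3) with $f_u=\ell_r$. Given $\Sigma$, the posterior probability of $u$ is proportional to $\pi_u\binom ru^{-1}$ times the $u$th elementary symmetric polynomial of $w_1,\dots,w_r$.

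**Theorem 7.** *Let Assumption 3 hold. For every $\delta>0$ there are $c,C>0$ such that, for all large $n$, with probability at least $1-\delta$,*
$$
\frac{m^{\rm sh}_u}{m^{\rm sh}_{u^*}}\le e^{-cn}\ \text{ for all } u<u^*,\qquad
\frac{m^{\rm sh}_{u^*+k}}{m^{\rm sh}_{u^*}}\le e^{Cr^2/n}\Big(\frac{Cr}n\Big)^{kp/2}+e^{-cn}\ \text{ for all }k\ge1 .
$$
*Consequently, the shared prior is consistent with uniform $\pi_u$ when $r^2=o(n\log n)$, and with $\pi_u\propto e^{-ru}$ whenever $r=o(n)$.*

The proof is in Section S5. The shared prior has exponents $(1,1,1)$, so Corollary 2(b) shows that the eigenvalue gap cannot simply be dropped.

By Theorem 4(a), the conjugate prior fails under both choices of $\pi_u$ when $\tau<1$. BIC also fails within the scope of Theorem 7.

**Proposition 8.** *Let $\beta^*=0$, $\Sigma^*=I_r$, $r/\log n\to\infty$ and $r=o(n)$. Then the BIC weight of the true dimension tends to zero in probability.*

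The proof is in Section S6.

## 6 Numerical illustration

We evaluate Theorem 3 at the values $r=20$, $p=7$, $n=1000$, $\psi=10^{-6}$ and $M=10^{-6}I_p$ used by Kim et al. (2026). For standardized predictors, $\rho\le(1+10^9)^7$. Multiplying the bounds (4) shows that every data set with $s\ge0.01$ satisfies
$$
m_7/m_2>10^{120},\qquad m_7/m_5>10^{17}.
$$
In comparison, their mean BIC weights for the true dimensions $u^*=2$ and $u^*=5$ are both $1.000$ at this sample size. Our two bounds are for the uniform prior on $\mathcal S$. For the Euclidean version that they use, our results are asymptotic.

## 7 Concluding remarks and discussion

We have shown that the BIC weights used in Bayesian envelope analysis need not approximate the posterior of the dimension. Under the conjugate prior, computing that posterior exactly can give a much worse answer than BIC. The cause is the dependence of the covariance prior on $u$, and removing it yields consistency with many responses.

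Some questions remain open. We do not know whether the range $r^2=o(n\log n)$ in Theorem 7 is sharp. Our results for the Euclidean version concern generic orientations. Finally, the shared prior gives up conditional conjugacy of the covariance blocks, and we have not analyzed an algorithm for it. Adapting Laplace variational inference to this prior is a natural next step.

# Supplementary Material

Sections S1–S6 give the proofs in the order of the statements. The proof of Theorem 4(b) uses Theorem 7, which is proved independently in Section S5.

### Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c,C$ may change between occurrences and, outside Section S1, do not depend on $r$. We write $\mathbb E_u$ for posterior expectation in model $u$. Two standard results are used.

**(F1)** (Davidson and Szarek, 2001.) Let $G$ be a $\nu\times d$ standard Gaussian matrix with $\nu\ge d$. Then $\mathbb E\|G\|\le\sqrt\nu+\sqrt d$, and all singular values of $G$ lie within $\sqrt d+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$. The Gaussian Poincaré inequality also gives $\operatorname{Var}\|G\|\le1$.

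**(F2)** (Bakry–Émery criterion; Kolesnikov and Milman, 2016.) Let $q\propto e^{-U}$ on a convex subset of $\mathbb R^d$, with $\nabla^2U\succeq aI$. Then $\mathrm{KL}(q'\|q)\le(2a)^{-1}\mathbb E_{q'}\|\nabla\log(q'/q)\|^2$ for every density $q'$ on that set, and the total variance of $q$ is at most $d/a$.

Let $\hat\beta=BS_X^{-1/2}$, $\hat K=NW^{-1}$ and $\hat L=L(\hat\beta,\hat K)$. If $y_1,\dots,y_r$ are the eigenvalues of $K\hat K^{-1}$, then
$$
\log\frac{\hat L}{L(\beta,K)}=\frac N2\sum_i(y_i-1-\log y_i)+\frac12\operatorname{tr}K(\beta-\hat\beta)S_X(\beta-\hat\beta)^\top . \tag{S1}
$$
Under independent priors $\mathcal{IW}(\psi_1I,\nu_1)$ and $\mathcal{IW}(\psi_0I,\nu_0)$, the two blocks are independent given $(\mathcal S,\mathbb Y)$, with
$$
\begin{aligned}
\Omega^{-1}&\sim\mathcal W_u\big(N+\nu_1,\ [\psi_1I+\boldsymbol\Gamma^\top(W+BH^{-1}B^\top)\boldsymbol\Gamma]^{-1}\big),\\
\Omega_0^{-1}&\sim\mathcal W_{r-u}\big(N+\nu_0,\ [\psi_0I+\boldsymbol\Gamma_0^\top T\boldsymbol\Gamma_0]^{-1}\big).
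\end{aligned} \tag{S2}
$$

## S1 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Write $\theta=(\beta,K)$.

**Step 1: Parameters near the truth.** Let $\kappa_j$ be the eigenvalue of $K^*$ on $E_j$. Put $E_j^0=E_j\cap\ker\beta^{*\top}$, which has dimension $b_j$.

A *labeling* is a map $i\mapsto j(i)$ on $\{1,\dots,r\}$ that takes each value $j$ exactly $a_j+b_j$ times. Let $s_j$ and $t_j$ count the indices $i\le u$ and $i>u$ with label $j$. Call the labeling *admissible* if $t_j\le b_j$ for all $j$. In that case $s_j=a_j+k_j$ and $t_j=b_j-k_j$, where $0\le k_j\le b_j$ and $\sum_jk_j=u-u^*$.

For an admissible labeling, let $\mathcal M$ be the set of orthogonal $O$ with $o_i\in E_{j(i)}$ for $i\le u$ and $o_i\in E^0_{j(i)}$ for $i>u$. Choosing the columns $i>u$ first shows that $\mathcal M$ is a compact manifold of dimension $\sum_j\{t_jb_j-t_j(t_j+1)/2+\binom{s_j}2\}$. Its codimension in the orthogonal group is therefore
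$$
c_*+\sum_ja_jt_j,\qquad c_*=\binom r2-\sum_j\binom{a_j+b_j}2 .
$$
Let $\mathcal N_\epsilon$ be the union, over admissible labelings, of the sets
$$
\operatorname{dist}(O,\mathcal M)\le\epsilon,\qquad \max_i|x_i-\kappa_{j(i)}|\le\epsilon,\qquad \max_{i\le u}\|\xi_i-\beta^{*\top}o_i\|\le\epsilon .
$$
We claim that, for small $\epsilon$,
$$
\mathcal N_{c\epsilon}\subset\{\|\theta-\theta^*\|\le\epsilon\}\subset\mathcal N_{C\epsilon}. \tag{S3}
$$
The first inclusion holds because $\theta$ is locally Lipschitz in $(O,x,\xi)$ and equals $\theta^*$ on $\mathcal N_0$.

For the second, Weyl's inequality gives a labeling with $|x_i-\kappa_{j(i)}|\le\epsilon$. Then $\|(K^*-\kappa_{j(i)}I)o_i\|\le2\epsilon$. Moreover, $\|\beta^{*\top}o_i\|\le\epsilon$ for $i>u$, and $\|\xi_i-\beta^{*\top}o_i\|\le\epsilon$ for $i\le u$. Hence each $o_i$ is within $C\epsilon$ of its prescribed subspace. Project the columns onto these subspaces, and apply Gram–Schmidt within each $E_j$, beginning with the indices $i>u$. The projected columns are orthonormal up to $O(\epsilon)$. Thus the labeling is admissible, and the result is a point of $\mathcal M$ within $C\epsilon$ of $O$.

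**Step 2: Prior mass.** If $u<u^*$, no labeling is admissible, and a fixed neighborhood of $\theta^*$ has no prior mass.

Otherwise, integrate over $\mathcal N_\epsilon$, rescaling $x_i-\kappa_{j(i)}$ by $\epsilon$. Only pairs with equal labels contribute powers of $\epsilon$ to the repulsion factors. By (S3), $\Pi_u(\|\theta-\theta^*\|\le\epsilon)\asymp\epsilon^{D_u}$, where $D_u$ is the minimum over admissible labelings of
$$
c_*+r+\sum_j\Big\{a_jt_j+ps_j+\alpha_1\binom{s_j}2+\gamma s_jt_j+\alpha_0\binom{t_j}2\Big\}.
$$
The $j$th summand exceeds its value at $k_j=0$ by $e_j(k_j)$. Hence $D_{u^*+k}-D_{u^*}=e(k)$.

**Step 3: The likelihood.** Since $\hat\theta-\theta^*=O_P(n^{-1/2})$, (S1) gives, uniformly in $\theta$,
$$
\log(L/\hat L)\le O_P(1)-cn\min\{\|\theta-\theta^*\|^2,1\}.
$$
It also gives $\log(L/\hat L)\ge-O_P(1)$ when $\|\theta-\theta^*\|\le n^{-1/2}$. Use this ball for a lower bound and dyadic shells around it for an upper bound. We obtain $\log(m_u/\hat L)=-\frac12D_u\log n+O_P(1)$ for $u\ge u^*$, and $m_u/\hat L=O_P(e^{-cn})$ for $u<u^*$.

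**Step 4: The Euclidean version.** Under the uniform law of $\mathcal S$, the coordinate $A$ has the matrix Cauchy density
$$
c_{r,u}\,|I+A^\top A|^{-r/2},\qquad c_{r,u}=\pi^{-u(r-u)/2}\prod_{j=1}^u\frac{\Gamma((r-u+j)/2)}{\Gamma(j/2)}\le r^{u(r-u)/2}. \tag{S4}
$$
The Euclidean version thus multiplies the prior by a bounded function $\Phi_u(\mathcal S)$, which is continuous and positive on an open set of full measure. The upper bounds are unchanged. For almost every $Q$, each of the finitely many manifolds $Q\mathcal M$ contains a frame whose first $u$ columns span a member of this open set. A neighborhood of that frame gives the same lower bound. ∎

*Proof of Corollary 2.* The posterior concentrates on the minimizers of $e(k)$, and it is consistent exactly when $e(k)>0$ for all $k\ge1$. Parts (a) and (b) follow from $e_j(k)=k(p+k-b_j)$ and $e_j(k)=k(p-a_j)$, respectively.

Suppose that $\alpha_1>\gamma\ge\alpha_0$ and $1\le k\le b_j$. Then all three terms in $e_j(k)$ are nonnegative, and either $p-a_j>0$ or $(\alpha_1-\gamma)a_j>0$. This proves sufficiency in (c).

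For necessity, take $\Sigma^*=I$. If $r=p+1$ and $\beta^*$ has rank $p$, then $e(1)=(\alpha_1-\gamma)p$. If $\beta^*=0$, then $e(1)=p+(\gamma-\alpha_0)(r-1)$ for every $r$. ∎

## S2 Proof of Theorem 3

Put $v=r-u$ and $k=r-2u-1\ge0$. For $j>u$, define
$$
c_j=\frac{\prod_{i\le u}(x_j-x_i)}{\prod_{l>u,\ l\ne j}(x_j-x_l)} .
$$
By (2), $f_{u+1}/f_u=(z_v/z_{u+1})|c_{u+1}|$. The pairs $(x_j,o_j)$, $j>u$, are exchangeable under the posterior in model $u$. Therefore (3) gives
$$
\frac{m_{u+1}}{m_u}=\frac{z_v}{vz_{u+1}}\,\mathbb E_u\sum_{j>u}w_j|c_j|\ \ge\ \frac{z_v}{vz_{u+1}\sqrt\rho}\,\mathbb E_u\sum_{j>u}|c_j| . \tag{S5}
$$

**Step 1: An interpolation bound.** Let $q$ be a monic polynomial of degree $k$. Then $q(t)\prod_{i\le u}(t-x_i)$ is monic of degree $v-1$. Comparing leading coefficients in its Lagrange expansion at $x_{u+1},\dots,x_r$ yields
$$
\sum_{j>u}c_j\,q(x_j)=1 .
$$
Let $R=\max_{j>u}x_j=\|\Omega_0^{-1}\|$. The monic Chebyshev polynomial of degree $k$ on $[0,R]$ is bounded there by $2(R/4)^k$. Hence $\sum_{j>u}|c_j|\ge\frac12(4/R)^k$.

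**Step 2: The posterior mean of $R$.** By (S2) and (F1),
$$
\mathbb E_uR\le\frac{(\sqrt{N+v}+\sqrt v)^2+1}{\psi+\lambda_{\min}(T)}\le\frac2s .
$$
Jensen's inequality now gives $\mathbb E_u\sum_{j>u}|c_j|\ge\frac12(2s)^k$.

**Step 3: The normalizing constants.** By (2),
$$
\frac{z_v}{vz_{u+1}}=\frac{(2/\psi)^k}{u+1}\,\frac{\Gamma(v/2)^2}{\Gamma((u+1)/2)^2}.
$$
Since $(\log\Gamma)'(t)\ge\log(t-\frac12)$ for $t>\frac12$, the logarithm of the last fraction is at least $2\int_{u/2}^{(v-1)/2}\log t\,dt$. This interval has length $k/2$ and midpoint $(r-1)/4$. By concavity, the average of $\log t$ over it is at least the average over $[0,(r-1)/2]$. The fraction is therefore at least $\{(r-1)/(2e)\}^k$. Substitution in (S5) proves (4). ∎

## S3 Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4(a).* If $s$ is bounded below, summing the logarithms of (4) gives, for $u<u'\le(r+1)/2$,
$$
\log\frac{m_{u'}}{m_u}\ge(u'-u)\Big\{(r-u-u')\log r-\frac p2\log n-Cr\Big\}. \tag{S6}
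$$
Take $u'=u+1$ and $u/r\le(1-\tau)/2-\epsilon$. For either choice of $\pi_u$ and all large $n$, we obtain $\pi_um_u\le r^{-\epsilon r}\pi_{u+1}m_{u+1}$. Each such $u$ thus has posterior probability at most $r^{-\epsilon r}$. ∎

*Proof of Theorem 4(b).* We work on an event of probability arbitrarily close to one on which the bounds of Theorem 7 hold and
$$
s\ge c,\qquad \|\hat K-K^*\|+\|\hat\beta-\beta^*\|_F\le C\sqrt{r/n}=o(1/r).
$$
Let $\mathcal A=\{\|K-K^*\|\le c_0/(4r)\}$.

**Step 1: Comparison of the priors on $\mathcal A$.** By Stirling's formula, $\log z_d=d\log r+O(r)$ uniformly in $d\le r$. Hence
$$
\frac{f_u(x)}{\ell_r(x)}=\prod_{i=1}^u\frac{z_{r-u+i}}{z_i}\prod_{i\le u<j}|x_i-x_j|^{-1}
=r^{u(r-u)}e^{O(ur)}\prod_{i\le u<j}|x_i-x_j|^{-1}.
$$
On $\mathcal A$, the eigenvalues are bounded and have spacings at least $c_0/(2r)$. Thus $\sum_{j\ne i}\big|\log|x_i-x_j|\big|\le Cr$ for every $i$, and $f_u/\ell_r=r^{u(r-u)}e^{O(ur)}$.

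**Step 2: The complement of $\mathcal A$.** By (S1), $L\le\hat Le^{-cn/r^2}$ outside $\mathcal A$.

Now consider the parameters $(O,x,\xi)$ of model $u^*$ within $n^{-2}$ of a spectral representation of the truth. They satisfy $L\ge\hat Le^{-Cr^2}$ by (S1). Their shared prior mass is at least $n^{-Cr^2}$, by a covering bound for the orthogonal group and because $\ell_r(x)\ge r^{-Cr^2}$ there. Consequently, $m^{\rm sh}_{u^*}\ge\hat Ln^{-Cr^2}$.

Since $r^2\log n=o(n/r^2)$, we conclude that
$$
m_u\le r^{u(r-u)}e^{Cur}m_u^{\rm sh}+e^{-cn/r^2}m^{\rm sh}_{u^*},\qquad m_{u^*}\ge r^{u^*(r-u^*)}e^{-Cr}m^{\rm sh}_{u^*}.
$$

**Step 3: Conclusion.** Theorem 7 now gives $m_u/m_{u^*}\le e^{-cn/r^2}$ for $u<u^*$. For $k\ge1$, it gives
$$
\log\frac{m_{u^*+k}}{m_{u^*}}\le k\Big\{(r-k)\log r-\frac p2\log n+Cr\Big\}. \tag{S7}
$$
The exponentially small remainders have been absorbed, since the right side is at least $-Cr\log n$.

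If $\tau>1$, these bounds imply $\sum_{u\ne u^*}m_u\le r^{-cr}m_{u^*}$.

If $\tau\le1$, the right side of (S7) equals $r^2\log r\,\{t(1-\tau-t)+o(1)\}$ with $t=k/r$, uniformly in $k$. This quadratic has its unique maximum at $t=(1-\tau)/2$. For $\tau<1$, (S6) with $u=u^*$ and $u'=\lfloor(1-\tau)r/2\rfloor$ attains that maximum to leading order. For $\tau=1$, it is attained at $k=0$. Summing over at most $r+1$ dimensions completes the proof. ∎

*Proof of Corollary 5.* By rotation invariance, the Euclidean marginal likelihood of the rotated data is $m_u^{E}=m_u\,\mathbb E_u\Phi_u(Q\mathcal S)$. Its mean over $Q$ is $m_u$. Markov's inequality therefore gives $\sum_{u\in\mathcal U}m_u^E=O_P(\sum_{u\in\mathcal U}m_u)$ for any nonrandom set $\mathcal U$.

For a lower bound, let $1\le u\le r/2$, and let $A$ be the coordinate of a uniform subspace. The quantity $|I+A^\top A|^{-1}$ is a squared $u\times u$ minor of an orthonormal basis. By Cauchy–Binet and symmetry, its mean is $\binom ru^{-1}\le(u/r)^u$. Hence
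$$
\log|I+A^\top A|\ge u\log(r/u)-O_P(1).
$$

Next, $A$ has the law of $G_2G_1^{-1}$ for independent standard Gaussian matrices. For an independent standard Gaussian vector $y$, it follows that $\|A^\top y\|^2$ has the law of $\chi^2_{r-u}\chi^2_u/\chi^2_1$. The Paley–Zygmund inequality gives $P(\|A^\top y\|^2\ge\frac12\|A\|_F^2\mid A)\ge\frac1{12}$, so $\|A\|_F^2=O_P(ur)$.

Together with (S4), these estimates give $\log\Phi_u\ge-\frac12u(r-u)\log u-O_P(ur)$. For each $\mathcal S$, the subspace $Q\mathcal S$ is uniform. By Fubini's theorem and Markov's inequality, the bound therefore holds on at least half of the posterior mass, with probability arbitrarily close to one. Thus
$$
m_u^E\ge m_u\,u^{-u(r-u)/2}e^{-O_P(ur)}. \tag{S8}
$$

For the first claim, apply (S8) at $u_0+1$. The loss $e^{O_P(r)}$ is smaller than the gain $r^{cr}$ from (S6).

For the second, apply (S8) at $\lfloor r/2\rfloor$. The logarithmic loss is at most $(\frac18+o_P(1))r^2\log r$. The gain from (S6) over any $u\le r/7$ is at least $(\frac{25}{196}-o(1))r^2\log r$, and $\frac{25}{196}>\frac18$.

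For the third, apply (S8) at $u^*$, or use $m_0^E=m_0$ if $u^*=0$, together with $\sum_{u\ne u^*}m_u\le r^{-cr}m_{u^*}$. ∎

## S4 Proof of Theorem 6

Let $V_h(x)=h_2x-h_1\log x$. The precision eigenvalues of a block of size $d$ have prior density
$$
Z_d(h)^{-1}\Delta(x)\prod_ix_i^{-1/2}e^{-dV_h(x_i)/2},
$$
where
$$
Z_d(h)=\Big(\frac2{h_2d}\Big)^{(1+h_1)d^2/2}\prod_{j=1}^d\frac{\Gamma(1+j/2)\,\Gamma((h_1d+j)/2)}{\Gamma(3/2)} .
$$
Stirling's formula gives $\log Z_d(h)=d^2\zeta(h)+O(d\log 2d)$ uniformly on $\mathcal H$, for a continuous function $\zeta$. The functional
$$
I_h(F)=\zeta(h)+\frac12\int V_h\,dF-\frac12\iint\log|x-y|\,dF(x)\,dF(y)
$$
is the large deviation rate function of the Wishart spectrum. It is nonnegative and vanishes only at $F_h$ (Hiai and Petz, 1998).

Our $F$ has compact support in $(0,\infty)$, and $\mathcal H$ is compact, so $\inf_hI_h(F)>0$. Put $\Lambda_t=\iint\log\max(|x-y|,t)\,dF\,dF$. By monotone convergence, there are $t,c_1>0$ such that
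$$
\zeta(h)+\frac12\int V_h\,dF-\frac12\Lambda_t\ge c_1\qquad\text{for all }h\in\mathcal H. \tag{S9}
$$
Below, $\mathbb E$ denotes posterior expectation in model $u\le r/\log n$ with hyperparameters $(h'',h)$. All estimates are uniform in these choices.

**Step 1: The posterior spectrum.** Both laws in (S2) have the form $\mathcal W_d(\nu,\Psi^{-1})$, with $\nu/n\to1$, $d=o(n)$ and $cnI\preceq\Psi\preceq CnI$. Wishart moment formulas show that $\mathbb Ex_i^2$ and $\mathbb Ex_i^{-1}$ are bounded. They also give $\mathbb E\|\Omega_0^{-1}-\nu\Psi^{-1}\|_F^2=O(r^2/n)=o(r)$.

Since $u=o(r)$, the Hoffman–Wielandt inequality and Cauchy interlacing show that the empirical distribution of $x_{u+1},\dots,x_r$ converges to $F$ in posterior probability. Exchangeability and uniform integrability then yield
$$
\mathbb EV_{h'}(x_r)=\int V_{h'}\,dF+o(1)\quad(h'\in\mathcal H),\qquad \mathbb E\log|x_{r-1}-x_r|\le\Lambda_t+o(1). \tag{S10}
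$$

**Step 2: Pairs from different blocks.** Suppose that $u\ge1$, and condition on $\mathcal S$. The variable $\omega=\operatorname{tr}(\Psi\Omega^{-1})\sim\chi^2_{u\nu}$ is independent of $(\Omega^{-1}/\omega,\Omega_0)$. The density of $\log\omega$ is at most $C\sqrt{u\nu}\le Cn$, so the same bound holds for the density of $\log(x_r/x_1)$. Using $|1-e^y|\ge\frac12\min(|y|,1)$ and $\mathbb E\log x_1\ge-C$, we obtain
$$
\mathbb E\log|x_1-x_r|\ge-C\log n. \tag{S11}
$$

**Step 3: Comparison with $u'=\lfloor r/2\rfloor$.** Put $\Theta(h)=\zeta(h)+\frac12\int V_h\,dF$. Use (3) and $w_i\ge\rho^{-1/2}$, and apply Jensen's inequality to the ratio of the two eigenvalue priors. The potential and normalizing terms involving the first $u$ eigenvalues are $o(r^2)$. Hence
$$
\begin{aligned}
\log\frac{m_{u'}(h',h)}{m_u(h'',h)}\ge{}&-\frac r2\log\rho+u(u'-u)\,\mathbb E\log|x_1-x_r|\\
&-(u'-u)(r-u')\,\mathbb E\log|x_{r-1}-x_r|+r^2\Big\{\frac34\Theta(h)-\frac14\Theta(h')+o(1)\Big\},
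\end{aligned}
$$
where the second term is absent when $u=0$. By (S9)–(S11) and $\log n=o(r)$, the right side is at least
$$
r^2\Big\{\frac{c_1}2-\frac14|\Theta(h')-\Theta(h)|-\frac{Cu\log n}r-o(1)\Big\}.
$$
Since $\Theta$ is uniformly continuous, the asserted inequality follows for small $c$.

Taking $h'=h$ handles maximized or common hyperparameters. For independent ones, compactness shows that balls of radius $c$ centered in the support of the hyperprior have mass bounded below. Integrating the inequality completes the proof. ∎

## S5 Proof of Theorem 7

Under the shared prior, the residual matrix $W$ has the same marginal law in every model. We condition on it and apply the testing and prior mass argument of Schwartz (1965) to $B$. By rotation invariance, assume that $\boldsymbol\Gamma^*=(I_{u^*},0)^\top$. Blocks refer to the partition $(u^*,r-u^*)$. When $u^*=0$, the coordinate $A$ below is absent.

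**Step 1: Coordinates.** For $A\in\mathbb R^{(r-u^*)\times u^*}$, set
$$
\mathbf A=\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix},\qquad R_A=(I+\mathbf A)(I-\mathbf A^2)^{-1/2}.
$$
This is the orthogonal basis of Cook et al. (2016), and $R_A^\top=R_{-A}$. Denote its first $u^*$ columns by $\boldsymbol\Gamma_A$.

Fix a small $\epsilon>0$. For $Z^*\in\{K^*,\Sigma^*\}$, let $\mathcal R(Z^*)$ consist of the matrices $R_ADR_A^\top$ with $D$ symmetric and block diagonal, $\|D-Z^*\|\le\epsilon$ and $\|A\|_F\le\epsilon$. The eigenvalue gap makes $(D,A)$ unique. By the theorem of Davis and Kahan (1970), $\mathcal R(Z^*)$ contains a spectral-norm ball about $Z^*$ whose radius does not depend on $r$. For $Z$ in that ball,
$$
\|D-Z^*\|+\|A\|_F\le C\|Z-Z^*\|.
$$
By Weyl's integration formula and (S4), Lebesgue measure on $\mathcal R(Z^*)$ is the product of a measure in $D$ and the measure $|I+A^\top A|^{-r/2}dA$.

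Fix a large $t$. By (F1), with probability at least $1-\delta/2$,
$$
W=nR_{\hat A}^\top VR_{\hat A},\qquad \|\hat A\|_F\le\epsilon,\qquad \|V-\Sigma^*\|\le t\sqrt{r/n},
$$
for a block diagonal $V$. Condition on this event and on $V$. For block diagonal $D$, define
$$
U_D(A)=\tfrac12\operatorname{tr}(R_ADR_A^\top V),\qquad q_D(A)\propto e^{-nU_D(A)}|I+A^\top A|^{-r/2}\,\mathbb 1\{\|A\|_F\le\epsilon\}.
$$
The Wishart density of $W$ shows that $\hat A\sim q_{K^*}$.

Rotate the data to $(nV,\tilde B)$, where $\tilde B=R_{\hat A}B$. This leaves every $m_u^{\rm sh}$ unchanged. Let $g_{D,\eta}$ be the density of the mixture
$$
\mathcal{MN}\big(\boldsymbol\Gamma_A\eta S_X^{1/2},\,R_AD^{-1}R_A^\top,\,I_p\big),\qquad A\sim q_D .
$$
The true conditional density of $\tilde B$ is $g_*=g_{K^*,\eta^*}$.

On the model side, $m_u^{\rm sh}/m_{u^*}^{\rm sh}=g_u(\tilde B)/g_{u^*}(\tilde B)$. Here $g_u$ is the predictive density obtained by drawing
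$$
K\sim\mathcal W_r\big(N-p+r,(\psi I+nV)^{-1}\big), \tag{S12}
$$
choosing $u$ eigenvectors uniformly, and drawing $\beta$ from its conditional prior. Under (S12) restricted to $\mathcal R(K^*)$, the conditional law of $A$ given $D$ is exactly $q_D$.

**Step 2: Stability of $q_D$.** The matrix $R_A$ is a power series in $\mathbf A$, and every perturbation of $\mathbf A$ has rank at most $2u^*$. Hence, on $\|A\|_F\le\frac12$, the first three derivatives of $U_D$ along unit Frobenius directions are bounded by $C\|D\|\|V\|$. The Hessian of $\log|I+A^\top A|$ is bounded for the same reason.

The function $U_D$ is even, because $R_{-A}$ is the conjugate of $R_A$ by $\operatorname{diag}(I,-I)$, which commutes with $D$ and $V$.

At $(D,V)=(K^*,\Sigma^*)$, use eigenbases of $\Omega^*$ and $\Omega_0^*$, with eigenvalues $\omega_i$ and $\omega_{0j}$. The quadratic term of $U_D$ at zero is then
$$
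\frac12\sum_{i,j}\frac{(\omega_i-\omega_{0j})^2}{\omega_i\omega_{0j}}A_{ji}^2\ \ge\ c\|A\|_F^2 .
$$
Since $U_D$ is bilinear in $(D,V)$ and $r=o(n)$, we can choose $\epsilon$ so that $-\nabla^2\log q_D\succeq cnI$ whenever $\|D-K^*\|\le\epsilon$ and $n$ is large.

Evenness gives $\mathbb E_{q_D}A=0$ and $\|\nabla U_{D-K^*}(A)\|_F\le C\|D-K^*\|\|A\|_F$. By (F2),
$$
\mathbb E_{q_{K^*}}\|A\|_F^2\le\frac{Cr}n,\qquad \mathrm{KL}(q_{K^*}\|q_D)\le Cr\|D-K^*\|^2 . \tag{S13}
$$
For large $n$, these constants do not depend on $t$.

**Step 3: A lower bound for $g_{u^*}$.** Restrict the mixture defining $g_{u^*}$ by the following three conditions.

1. $K\in\mathcal R(K^*)$ and $\|D-K^*\|\le C_t\sqrt{r/n}$. By (F1), this has probability at least $\frac12$ for a suitable $C_t$.
2. The selected eigenvectors span the column space of $\boldsymbol\Gamma_A$. This has conditional probability $\binom r{u^*}^{-1}$.
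3. $\beta=\boldsymbol\Gamma_A\eta$ with $\|\eta-\eta^*\|_F\le n^{-1/2}$. This has conditional probability at least $cn^{-u^*p/2}$.

Given $D$ and condition 2, $\eta$ is independent of $A$. These restrictions therefore preserve $A\sim q_D$, and
$$
g_{u^*}\ge\kappa\,\bar g,\qquad \kappa=c\binom r{u^*}^{-1}n^{-u^*p/2},
$$
where $\bar g$ is a probability mixture of the densities $g_{D,\eta}$ with $(D,\eta)$ as above.

Apply the chain rule for KL divergence to $(A,\tilde B)$. By (S13) and the Gaussian KL formula,
$$
\mathrm{KL}(g_*\|g_{D,\eta})\le Cr\|D-K^*\|^2+C\|D-K^*\|_F^2+Cn\|\eta-\eta^*\|_F^2\le C_t(1+r^2/n).
$$
By convexity, $\mathrm{KL}(g_*\|\bar g)$ obeys the same bound. The positive part of $\log(g_*/\bar g)$ has $g_*$-mean at most $\mathrm{KL}(g_*\|\bar g)+1$. Hence, with probability at least $1-1/t$,
$$
g_{u^*}(\tilde B)\ge\kappa\,e^{-C_t(1+r^2/n)}g_*(\tilde B). \tag{S14}
$$

**Step 4: A set that the other models rarely produce.** Let $\tilde B_1$ and $\tilde B_0$ be the upper and lower blocks of $\tilde B$, and define
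$$
\mathcal G=\big\{\|\tilde B_1-\eta^*S_X^{1/2}\|_F\le t(1+r/\sqrt n),\ \ \|\tilde B_0\|_F\le t\sqrt r\big\}.
$$
The upper block of $\boldsymbol\Gamma_A$ is $I+O(\|A\|_F^2)$, and its lower block has Frobenius norm at most $\|A\|_F$. By (S13) and Markov's inequality, $g_*(\mathcal G)\ge1-C/t$, with $C$ independent of $t$.

We now bound $g_u(\mathcal G)$, allowing constants to depend on $t$. By (F1), $K\in\mathcal R(K^*)$ under (S12), except with probability $e^{-cn}$. Condition on such a $K$ and on the span $\mathcal S$ of the selected eigenvectors. Call the eigenvectors in the column space of $\boldsymbol\Gamma_A$ *material*.

*Case 1: a material eigenvector $o$ is not selected.* This always happens when $u<u^*$. By minimality of $u^*$, no eigenvector of $\Omega^*$ is orthogonal to all columns of $\eta^*$. Now $o=\boldsymbol\Gamma_Ay$, where $y$ is a unit eigenvector of the upper block of $D$. Compactness therefore gives $\|\beta^{*\top}o\|\ge c$ if $\epsilon$ is small enough.

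On $\mathcal G$ we have $\|\tilde B-\beta^*S_X^{1/2}\|=o(\sqrt n)$, so $\|\tilde B^\top o\|\ge c\sqrt n$. Under the model, $\tilde B^\top o$ is centered Gaussian with bounded covariance. Thus $\mathcal G$ has conditional probability at most $e^{-cn}$.

*Case 2: $u=u^*+k$ and all material eigenvectors are selected.* This selection has probability $\binom u{u^*}/\binom r{u^*}$. The subspace $\mathcal S\cap\operatorname{span}(\boldsymbol\Gamma^*)^\perp$ has dimension $k$. Let $P_0$ be an orthonormal basis of it, and let $P_1$ complete $P_0$ to an orthonormal basis of $\mathcal S$. The upper block of $P_0$ is zero. The upper block of $P_1$ has singular values at least $\frac12$, because
$$
\boldsymbol\Gamma^{*\top}P_1P_1^\top\boldsymbol\Gamma^*\succeq\boldsymbol\Gamma^{*\top}\boldsymbol\Gamma_A\boldsymbol\Gamma_A^\top\boldsymbol\Gamma^*=(I+A^\top A)^{-1}.
$$

The covariance of $\operatorname{vec}\tilde B$ dominates $cn\,I_p\otimes(P_1P_1^\top+P_0P_0^\top)$. We may therefore write
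$$
\tilde B=\sqrt{cn}\,(P_1\Xi_1+P_0\Xi_0)+\Xi',
$$
with $\Xi_1,\Xi_0,\Xi'$ independent and $\Xi_1,\Xi_0$ standard Gaussian. Given $\Xi'$, the first constraint in $\mathcal G$ confines $\Xi_1$ to a ball of radius $C(1+r/\sqrt n)/\sqrt n$ in dimension $u^*p$. Given $\Xi_1$ as well, the second confines $\Xi_0$ to a ball of radius $C\sqrt{r/n}$ in dimension $kp$. A ball of radius $a$ in dimension $d$ has standard Gaussian measure at most $a^d$.

Combine the two cases, using $\binom u{u^*}\le2^u$, $\kappa^{-1}\le n^C$ and $(1+r/\sqrt n)^{u^*p}\le Ce^{r^2/n}$. We obtain
$$
\frac{g_u(\mathcal G)}\kappa\le
\begin{cases}e^{-cn},&u<u^*,\\[2pt] e^{r^2/n}(Cr/n)^{kp/2}+e^{-cn},&u=u^*+k,\ k\ge1.\end{cases} \tag{S15}
$$

**Step 5: Conclusion.** We have $\mathbb E_{g_*}[\mathbb 1_{\mathcal G}\,g_u/g_*]=g_u(\mathcal G)$. By Markov's inequality and a union bound, with probability at least $g_*(\mathcal G)-2/t$,
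$$
g_u(\tilde B)\le t\,2^u\,g_u(\mathcal G)\,g_*(\tilde B)\qquad\text{for all }u.
$$
Take $t$ large enough that this bound and (S14) both hold with conditional probability at least $1-\delta/2$. Dividing by (S14) and inserting (S15) proves the stated inequalities.

If $r^2=o(n\log n)$, their sum over $u\ne u^*$ is at most $n^{-p/4+o(1)}$. If $\pi_u\propto e^{-ru}$ and $r=o(n)$, then $Cr^2/n\le r$ and $ru^*\le cn/2$ for large $n$, so the weighted sum also tends to zero. Since $\delta$ is arbitrary, consistency follows. ∎

## S6 Proof of Proposition 8

For a unit vector $v$, twice the log-likelihood ratio of the envelope $\operatorname{span}(v)$ against $u=0$, maximized over the other parameters, is
$$
-n\log(v^\top Wv)-n\log(v^\top T^{-1}v)\ \ge\ n\frac{\|B^\top v\|^2}{v^\top Tv}-n\log\big(v^\top Tv\cdot v^\top T^{-1}v\big). \tag{S16}
$$
By (F1), with probability tending to one, the spectrum of $T/n$ lies in $1\pm C\sqrt{r/n}$. Fix a small $\epsilon>0$ and put $k=\lfloor\epsilon r\rfloor$. Some $k$ consecutive eigenvalues of $T/n$ then lie in an interval of length $C\epsilon\sqrt{r/n}$. Let $P$ be their spectral projector.

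Let $y=T^{-1/2}b$, where $b$ is the first column of $B$. Since $\beta^*=0$, the vector $y$ is independent of $T$ and is distributed as the first $r$ coordinates of a uniform unit vector in $\mathbb R^N$. Hence $\|Py\|^2\sim\mathrm{Beta}(k/2,(N-k)/2)$, and $n\|Py\|^2\ge\epsilon r/2$ with probability tending to one.

Take $v\propto T^{-1/2}Py$. The first term on the right of (S16) is at least $n\|Py\|^2$. By the Kantorovich inequality, the subtracted term is at most $C\epsilon^2r$. For small $\epsilon$, (S16) thus exceeds $\epsilon r/4$, which dominates the BIC penalty $p\log n$. ∎
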